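# A bicriteria quasi-polynomial approximation scheme for capacitated facility location with closest assignments on planar and minor-free networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In capacitated facility location with closest assignments, a planner opens facilities and every customer then visits the nearest open one. The planner must therefore meet the capacities through the choice of locations alone. Efficient algorithms are known for paths, cycles and stars. In this paper, we treat all networks that exclude a fixed minor, as well as the plane with any norm. We assume that distances are distinct or that all customers break ties in the same order. For every feasible instance and every fixed $\varepsilon>0$, we compute facilities of total cost at most $(1+\varepsilon)\mathrm{OPT}$, with every customer served at the closest one. Some facilities may be overloaded, but together they serve at most an $\varepsilon$-fraction of the demand and have opening cost at most $\varepsilon\,\mathrm{OPT}$. The running time is quasi-polynomial in the instance size and the total demand. The result holds for a purely ordinal class of preferences and extends to approximate lower bounds on the loads. If further capacity can be bought at unit prices of bounded ratio, we obtain an approximation scheme without any violation. In three-dimensional Euclidean space, the first guarantee is NP-hard to achieve for some fixed $\varepsilon$.

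**Keywords:** facility location, capacities, closest assignments, approximation schemes, graph minors

## 1 Introduction

Classical capacitated facility location lets the planner decide who is served where. Patients and shoppers, however, usually decide for themselves. The *single-source capacitated facility location problem with customer preferences* (SSCFLPCP) models this by sending each customer to their favourite open facility. If customers rank facilities by distance, we speak of *closest assignments* (SSCFLPCA).

Büsing et al. (2024) show that feasibility can be decided in polynomial time when preferences are strict. They also show that optimisation is strongly NP-hard for arbitrary strict preferences, even without capacities, and they give pseudo-polynomial algorithms for closest assignments on stars. They ask which other types of preferences are tractable, and whether methods for the classical problem can be adapted. Behind these questions lies the case that applications call for: road networks and the plane.

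This case is difficult because approximate distances say little about loads. An arbitrarily small change of distances can move many customers to another facility. Rounding distances, moving customers and embedding the network into a simpler one are therefore not available.

We work with the rankings alone. We identify a class of strict preferences, called *minor-free*, which contains closest assignments on minor-free networks and in the plane. Our main contributions are the following.

1. Consider a feasible SSCFLPCP instance with minor-free preferences in which assignment costs do not decrease along each ranking. We compute a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ that serves every customer at their favourite open facility. The overloaded facilities serve at most an $\varepsilon$-fraction of the demand and have opening cost at most $\varepsilon\,\mathrm{OPT}$. The running time is quasi-polynomial in the instance size and the total demand. Capacities and opening costs are arbitrary.
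2. The same algorithm handles lower bounds on the loads. They are met up to a factor $1-\varepsilon$, except at facilities that together serve at most an $\varepsilon$-fraction of the demand.
3. Under the same assumptions on preferences and assignment costs, and without lower bounds, suppose that capacity can be expanded at unit prices of bounded ratio. Then we obtain a $(1+\varepsilon)$-approximation without any violation, again in quasi-polynomial time.
4. For closest assignments in $\mathbb{R}^3$, the guarantee in 1. is NP-hard to achieve for some fixed $\varepsilon>0$, even with unit demands.

Contribution 1. is a bicriteria result. We do not settle whether hard capacities can be met at every facility within the same cost and time.

Section 2 reviews related work and Section 3 fixes notation. Section 4 introduces minor-free preferences. Section 5 contains the algorithm, Section 6 applies it to expandable capacities, and Section 7 treats three dimensions. We conclude in Section 8.

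## 2 Related work

Closest assignment constraints go back to Rojeski and ReVelle (1970), who also allow capacities to be expanded. Hanjoul and Peeters (1987) introduce general preference orderings. Later work concentrates on integer programming formulations and heuristics, see, e.g., Cánovas et al. (2007), Espejo et al. (2012) and Calvete et al. (2020). For the SSCFLPCA, Büsing et al. (2022) solve paths and cycles, and Büsing et al. (2024) treat stars. We are not aware of a published approximation guarantee for the SSCFLPCA on planar networks or in the plane.

More is known when the planner assigns the customers. Uncapacitated facility location has polynomial-time approximation schemes in Euclidean spaces of fixed dimension (Kolliopoulos and Rao, 2007) and on planar graphs (Cohen-Addad et al., 2019). It has none in general metrics unless P = NP (Guha and Khuller, 1999). Cohen-Addad et al. (2023) obtain quasi-polynomial schemes for capacitated problems on minor-free graphs from embeddings into graphs of small treewidth. Such embeddings need not preserve closest facilities.

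Our recursion follows the pattern of the quasi-polynomial schemes for packing and covering of Adamaszek et al. (2019), Mustafa et al. (2015) and Pilipczuk et al. (2020). From the last two we take the idea of paying twice for the objects on a separator. We find our separators differently, by combining three known techniques in a new setting. We sample random paths to construct a subdivided clique, as Korhonen and Lokshtanov (2024) do for induced minors. We measure progress by the logarithms of numbers of paths, as Pilipczuk et al. (2021) do for independent sets. Finally, we use ball growing (Awerbuch, 1985) together with the layering of Baker (1994). The supports in Section 4 are a standard notion for geometric hypergraphs, see Raman and Ray (2020). The use of the moment curve in Section 7 follows Cohen-Addad et al. (2018).

## 3 Problem definition and notation

We are given non-empty sets of customers $I$ and of sites $J$, and write $n=|I|+|J|$. Customer $i$ has demand $d_i\in\mathbb{N}_0$, and $D$ is the total demand. Site $j$ has opening cost $f_j\ge 0$, capacity $Q_j\in\mathbb{N}_0$ and lower bound $\ell_j\in\mathbb{N}_0$. Serving $i$ at $j$ costs $c_{ij}\ge 0$. For a function such as $d$ or $f$ and a set $X$, we write $d(X)$ or $f(X)$ for the sum over $X$.

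Preferences are strict throughout, and $j<_i k$ means that $i$ prefers $j$ to $k$. The assignment costs are *consistent* if $j<_i k$ implies $c_{ij}\le c_{ik}$. Under closest assignments, this holds whenever each customer's cost is a non-decreasing function of the distance.

For a non-empty set $F\subseteq J$, let $\Lambda_F(i)$ be the favourite of $i$ in $F$. The *load* of $j\in F$ is the total demand of the customers with $\Lambda_F(i)=j$. The facility is *overloaded* if its load exceeds $Q_j$.

**Definition 1.** *A non-empty set $F\subseteq J$ is* feasible *if the load of each $j\in F$ lies in $[\ell_j,Q_j]$. The SSCFLPCP asks for a feasible set minimising*
$$c(F)=f(F)+\sum_{i\in I}c_{i\Lambda_F(i)}.$$
*We denote the minimum by* $\mathrm{OPT}$.

Setting $\ell_j=0$ for all $j$ gives the problem without lower bounds. Running times count arithmetic operations.

## 4 Minor-free preferences

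An *initial segment* of customer $i$ in a set $S\subseteq J$ is a set $L\subseteq S$ such that $i$ prefers every member of $L$ to every member of $S\setminus L$.

**Definition 2.** *A* support *of $S\subseteq J$ is a graph with node set $S$ in which every non-empty initial segment in $S$, of every customer, induces a connected subgraph. For $h\ge 3$, the preferences are* $K_h$-minor-free *if every $S\subseteq J$ has a support without a $K_h$ minor.*

For example, single-peaked preferences are $K_3$-minor-free, because a path is a support. The next result covers networks. It allows one-way streets and a surcharge at each site, such as a fee.

**Proposition 1.** *Let customers and sites lie on nodes of a directed graph with non-negative arc lengths, such that every customer can reach every site. Suppose that the underlying undirected graph has no $K_h$ minor, where $h\ge3$. Let customers rank the sites by distance plus a surcharge $b_j\ge 0$, breaking ties by a common order. Then the preferences are $K_h$-minor-free. For points in the plane with any norm, the same holds with $h=5$.*

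*Proof.* Fix a non-empty set $S\subseteq J$. Represent each $j\in S$ by a new leaf, reached from the node of $j$ by an arc of length $b_j$. This creates no $K_h$ minor. Delete all nodes that reach no new leaf. Every remaining node $u$ ranks $S$ by distance and the common order. Let $\sigma(u)$ be its favourite.

Suppose that $v$ lies on a shortest path from $u$ to $j\in S$. If $v$ prefers $k$ to $j$, then so does $u$, since $u$ can travel to $k$ through $v$. Hence $u$ ranks $\sigma(v)$ at least as high as $j$.

Taking $j=\sigma(u)$ shows that each cell $\sigma^{-1}(j)$ is connected. It contains the leaf $j$. Contracting the cells gives a graph on $S$ without a $K_h$ minor. Now take a customer at $u$ and any $j\in S$. A shortest path from $u$ to $j$ visits only cells of sites ranked at least as high as $j$. It therefore connects $j$ to $\sigma(u)$ within every initial segment that contains $j$. So the contracted graph is a support.

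In the plane, draw the segment from each customer to each site and insert nodes at all crossings. Give each edge its length in the norm. The resulting planar graph has the original distances between customers and sites. □

The algorithm below uses only $h$, the rankings and the numerical data. It needs neither the network nor the supports.

## 5 SSCFLPCP with minor-free preferences

This section proves our main result.

**Theorem 1.** *Let $h\ge 3$ and $0<\varepsilon<1$. Consider a feasible SSCFLPCP instance with strict, $K_h$-minor-free preferences and consistent assignment costs. In $(n+D)^{O(h^6\varepsilon^{-6}\log^8 n)}$ steps, a deterministic algorithm computes a non-empty set $F\subseteq J$ with the following properties.*

1. *$c(F)\le(1+\varepsilon)\mathrm{OPT}$.*
2. *The overloaded facilities have total load at most $\varepsilon D$ and total opening cost at most $\varepsilon\,\mathrm{OPT}$.*
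3. *The facilities $j$ with load less than $(1-\varepsilon)\ell_j$ have total load at most $\varepsilon D$.*

The idea is as follows. Each customer keeps a list of the sites at which they may still be served, and two undecided sites are adjacent if they share a list. At first, all sites are adjacent. We show that after polylogarithmically many guesses about an optimal solution, every site is far from most other sites in this graph. The graph then has many disjoint balanced separators, and we split the instance along a cheap one. Only facilities on separators can become overloaded.

### A quasi-polynomial algorithm

We use the parameters
$$t=\lfloor\log_{4/3}n\rfloor+1,\qquad w=\left\lceil \frac{16t}{\varepsilon^2}\right\rceil,\qquad r=w(\lfloor\log_2 n\rfloor+1),\qquad \delta=\frac1{16h^4r},\qquad M=\frac2\varepsilon .$$
Here $t$ bounds the depth of the recursion and $w$ is the number of separators to choose from.

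**Step 1: Sub-problems.** A *sub-problem* $P=(C,S,A,E,(L_i)_{i\in C})$ consists of

- a set $C\subseteq I$ of customers;
- disjoint sets $S,A\subseteq J$ of *undecided* and *opened* sites;
- a set $E\subseteq J$ of *exempt* sites;
- for each $i\in C$, a *list* $L_i$, which is an initial segment of $i$ in $S\cup A$.

Exempt sites have no load constraints but are more expensive. We put $f^E_j=Mf_j$ for $j\in E$ and $f^E_j=f_j$ otherwise.

A *solution* of $P$ is a set $O\subseteq S$ with two properties. First, $O\cup A$ meets every list. Each $i\in C$ is then served at their favourite in $O\cup A$, which lies in $L_i$. Second, each $j\in O\setminus E$ serves a demand in $[\ell_j,Q_j]$. The cost $c_P(O)$ is $f^E(O)$ plus the assignment costs of $C$. The *load vector* of $O$ records the demand served at each site of $A$.

The *root* sub-problem has $C=I$, $S=L_i=J$ and $A=E=\emptyset$. Its solutions are the feasible sets.

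We modify sub-problems by three kinds of *moves*:

- close an undecided site, that is, delete it from $S$ and from all lists;
- open an undecided site, that is, move it from $S$ to $A$;
- for some $i\in C$ and $j\in L_i$, close all undecided sites that $i$ prefers to $j$, and open $j$ if it is undecided.

At most $n^2$ moves are possible at any time. A *refinement* $P'$ of $P$ arises by making moves and by shortening lists to initial segments. We denote its data by $S'$, $A'$ and $L_i'$.

A solution $O$ *survives* in $P'$ if $O\setminus S'=A'\setminus A$ and the facility of each customer $i$ still lies in $L'_i$. In that case, $O\cap S'$ is a solution of $P'$ with the same assignment.

**Step 2: Destroying short walks.** Let $\Gamma(P)$ be the graph on $S$ in which two sites are adjacent if some list contains both. For a refinement $P'$, the graph $\Gamma(P')$ is a subgraph of $\Gamma(P)$. By a *walk* we mean a sequence $(s_0,\dots,s_{2r})$ of nodes in which consecutive nodes are equal or adjacent.

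Let $Y\subseteq S$ be a non-empty set whose members have pairwise distance at most $2r$ in $\Gamma(P)$. Choose two members of $Y$ independently and uniformly. Then choose a walk $W$ uniformly among all walks from the first to the second. Put
$$\nu(s)=\Pr[s\text{ lies on }W],\qquad\text{so that}\qquad \nu(S)\le 2r+1.$$
A refinement $P'$ is *light* if $\nu(s)\le\delta$ for all $s\in S'$ and $\nu(L'_i\cap S')\le\delta$ for all $i\in C$. The next proposition is the only place where minor-freeness is used.

**Proposition 2.** *If $P'$ is light, then $W$ fails to be a walk in $\Gamma(P')$ with probability at least $1/(4h^2)$.*

*Proof.* Suppose not. Let $H$ be obtained from $K_h$ by replacing each edge with a path of four edges. It has fewer than $2h^2$ edges, which we orient arbitrarily. Choose a site $y_u\in Y$ for each node $u$ of $H$, independently and uniformly. For each edge $e=(u,v)$, independently choose a uniform walk $W_e$ from $y_u$ to $y_v$ in $\Gamma(P)$. Each $W_e$ is distributed as $W$. Walks of edges without a common end are independent.

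Suppose that $W_e$ is a walk in $\Gamma(P')$. Each of its $2r$ pairs of consecutive sites then lies in a singleton or in a set $L_i'\cap S'$. Choose one such set per pair by a fixed rule, and let $N_e$ be their union. If $W_e$ is not a walk in $\Gamma(P')$, put $N_e=\emptyset$. The set $N_e$ depends only on $W_e$, and $\nu(N_e)\le 2r\delta$. For edges $e,e'$ without a common end, independence gives
$$\Pr[W_{e'}\text{ meets }N_e]\le 2r\delta=\frac1{8h^4}.$$

There are fewer than $2h^2$ edges and fewer than $4h^4$ ordered pairs of edges. By the union bound, some outcome has both of the following properties:

- every $W_e$ is a walk in $\Gamma(P')$;
- $W_{e'}$ meets $N_e$ only if $e$ and $e'$ have a common end.

Fix this outcome. Let $U\subseteq S'$ be the set of all sites on the walks, and take a support of $U$ without a $K_h$ minor. Put $T_e=N_e\cap U$. Each $L_i'\cap U$ is an initial segment in $U$, and the sets chosen for consecutive pairs of $W_e$ overlap in $U$. Hence $T_e$ is connected in the support. It contains all sites of $W_e$.

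A site of $T_e\cap T_{e'}$ lies on some walk $W_{e''}$, so $e''$ has a common end with both $e$ and $e'$. Therefore $T_e$ and $T_{e'}$ are disjoint whenever each end of $e$ has distance at least two in $H$ from each end of $e'$.

For an original node $u$ of $K_h$, let $B_u$ be the union of the sets $T_e$ over the edges $e$ at $u$. For two original nodes $u,v$, let $R_{uv}$ be the union of the sets $T_e$ over the two middle edges of their path. All these sets are connected, and $R_{uv}$ meets $B_u$ and $B_v$. By the preceding paragraph, no other two of these sets intersect. Choosing a path from $B_u$ to $B_v$ within each $R_{uv}$ gives a $K_h$ minor of the support, a contradiction. □

**Step 3: Spreading a sub-problem.** Let $P$ have $m\ge1$ undecided sites. A refinement $P'$ is *spread* if every ball of radius $r$ in $\Gamma(P')$ contains at most $m/4$ sites. This includes the case $S'=\emptyset$.

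**Proposition 3.** *There is a number $\kappa=O(h^6r^3\log n)$ such that, in $n^{O(\kappa)}$ steps, we can list spread refinements of $P$ with the following properties. Each of them opens at most $\kappa$ further sites, and every solution of $P$ survives in at least one of them.*

*Proof.* We branch in rounds, keeping $m$ fixed. If the current refinement is spread, we output it. Otherwise, let $Y$ be a ball of radius $r$ with $|Y|>m/4$ in its graph. Compute $\nu$ for this graph and this set $Y$ by enumerating all walks.

We branch over all sequences of at most $(2r+1)/\delta$ moves after which every undecided site $s$ has $\nu(s)\le\delta$. In each branch, we shorten every list to its longest initial segment whose undecided sites have total weight at most $\delta$ under $\nu$. The result is light, and the next round begins.

We first show that a solution $O$ which has survived so far also survives in some branch. Open or close each site with $\nu(s)>\delta$ according to $O$. Then repeat the following as long as possible. Take a customer $i$, served at $j$ under $O$, such that the undecided sites that $i$ ranks at least as high as $j$ have weight more than $\delta$. Apply the third move to $i$ and $j$. This agrees with $O$, because $O$ contains no site that $i$ prefers to $j$.

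Each move removes weight more than $\delta$ from the undecided sites, so there are at most $(2r+1)/\delta$ moves. When no further customer qualifies, shortening the lists leaves each customer's facility in their list. Thus $O$ survives.

It remains to bound the number of rounds in any branch. For $s,s'\in S$, let $N_{ss'}$ be the number of walks from $s$ to $s'$ in the current graph. It is zero if one of the two sites has been decided. Put
$$\Phi=\sum_{(s,s')\in S\times S}\ln(1+N_{ss'}),\qquad\text{so that}\qquad 0\le\Phi\le m^2(2r+1)\ln n.$$
No count ever increases. If a count falls from $N\ge1$ to $N'$, its term falls by at least $(N-N')/(1+N)\ge (N-N')/(2N)$. By Proposition 2, the average of $(N-N')/N$ over $Y\times Y$ is at least $1/(4h^2)$ in each round. Hence each round decreases $\Phi$ by at least
$$\frac{|Y|^2}{8h^2}>\frac{m^2}{128h^2}.$$
There are thus $O(h^2r\log n)$ rounds with $O(h^4r^2)$ moves each. Each move opens at most one site and is one of at most $n^2$ possibilities. □

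**Step 4: Splitting a spread sub-problem.** Next we find many disjoint separators.

**Proposition 4.** *Let $P'$ be a spread refinement of a sub-problem with $m$ undecided sites. In time polynomial in $n$ and $w$, we can compute sets $S_1^q,S_2^q$ with $S_1^q\cup S_2^q=S'$, for $q=1,\dots,w$, such that*

1. *$|S_1^q|\le 3m/4$ and $|S_2^q|\le 3m/4$;*
2. *each set $L'_i\cap S'$ is contained in $S_1^q$ or in $S_2^q$;*
3. *the* separators *$Z_q=S_1^q\cap S_2^q$ are pairwise disjoint, and each list meets at most two of them.*

*Proof.* If $|S'|\le 3m/4$, take $S_1^q=S'$ and $S_2^q=\emptyset$. Otherwise, write $\mathcal B(s,\rho)$ for the ball of radius $\rho$ around $s$ in $\Gamma(P')$, and start with $B=U=\emptyset$. While $|U|<m/2$, choose $s\in S'\setminus U$ and a radius $\rho\in\{0,w,\dots,r-w\}$ with
$$|\mathcal B(s,\rho+w)\setminus U|\le 2\,|\mathcal B(s,\rho)\setminus U|.$$
Such a radius exists because $2^{r/w}>n$. Add $\mathcal B(s,\rho)$ to $B$ and $\mathcal B(s,\rho+w)$ to $U$.

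At all times, $U$ is the set of sites within distance $w$ of $B$, and $|U|\le 2|B|$. Since $P'$ is spread, each iteration adds at most $m/4$ sites to $U$. At the end, therefore, $|U|\le 3m/4$ and $|B|\ge m/4$.

Let $S_1^q$ consist of the sites at distance at most $q$ from $B$. Let $S_2^q$ consist of those at distance at least $q$, including infinite distance. Then $S_1^q\subseteq U$ and $S_2^q\cap B=\emptyset$, which proves the first property. Each set $L_i'\cap S'$ is a clique. The distances of its members from $B$ therefore differ by at most one or are all infinite. This proves the other two properties. □

Call $q$ *admissible* if the customers whose lists meet $Z_q$ have total demand at most $4d(C)/w$. By the third property, at least $w/2$ indices are admissible.

To *split $P'$ at $q$*, let $C_1$ be the set of customers with $L_i'\cap S'\subseteq S_1^q$, and let $C_2=C\setminus C_1$. The two children are the sub-problems
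$$P_k=\bigl(C_k,\ S_k^q,\ A',\ E\cup Z_q,\ (L'_i)_{i\in C_k}\bigr),\qquad k=1,2.$$
The sites of the separator thus become exempt and are available to both children.

**Step 5: The dynamic programme.** We define *plans* for a sub-problem $P$ recursively. A plan has a value and gives each $i\in C$ a *planned facility* $\pi(i)$.

If $S=\emptyset$, a plan exists exactly when all lists are non-empty. It sends each customer to their favourite in their list, and its value is the total assignment cost.

If $S\ne\emptyset$, a plan consists of a refinement $P'$ from Proposition 3, an admissible index $q$, and a plan for each child. We require that the planned load of every newly opened site $j\in A'\setminus A$ with $j\notin E$ lies in $[\ell_j,Q_j]$. The value is $f^E(A'\setminus A)$ plus the values of the two smaller plans.

The load vector of a plan records its planned loads at $A$. For each load vector, the algorithm stores a plan of minimum value. It finds this plan by trying all refinements, all admissible indices and all pairs of stored plans of the children. This is correct because the load requirement depends only on the children's load vectors. Finally, the algorithm takes the stored plan of the root and returns the set $F$ of all sites opened anywhere in it.

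The number of undecided sites shrinks by a factor of at least $4/3$ with each split. Every path of the recursion therefore contains at most $t$ splits.

**Proposition 5.** *The root has a plan of value at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* We prove the following by induction on $p$. If $(3/4)^p|S|<1$ and $O$ is a solution of $P$, then $P$ has a plan with the load vector of $O$ and value at most $(1+4M/w)^p c_P(O)$.

This is clear for $S=\emptyset$, which includes the case $p=0$. Otherwise, take a listed refinement $P'$ in which $O$ survives, and put $O'=O\cap S'$. There are at least $w/2$ admissible indices and their separators are disjoint. Hence some admissible $q$ satisfies
$$f(O'\cap Z_q)\le \frac{2f(O')}{w}\le\frac{2c_{P'}(O')}{w}.$$

Let $O_k=O'\cap S_k^q$. The list of a customer in $C_k$ lies in $S_k^q\cup A'$, so this customer has the same favourite in $O_k\cup A'$ as in $O'\cup A'$. A site in $O_k\setminus Z_q$ occurs in no list of the other child, so it keeps all its customers. Therefore $O_k$ is a solution of $P_k$, and the two load vectors add up to that of $O'$.

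Only sites in $Z_q$ change their price or are paid twice. Thus
$$c_{P_1}(O_1)+c_{P_2}(O_2)\le c_{P'}(O')+2Mf(O'\cap Z_q)\le\left(1+\frac{4M}{w}\right)c_{P'}(O').$$
Apply the induction hypothesis to both children. The planned loads at $A'$ equal the loads under $O$, so the load requirement holds. Since $c_P(O)=f^E(A'\setminus A)+c_{P'}(O')$, the induction is complete.

At the root, take $p=t$ and an optimal solution. We have $4Mt/w\le\varepsilon/2$, and hence $(1+4M/w)^t\le e^{\varepsilon/2}\le1+\varepsilon$. □

**Step 6: Planned and actual assignments.** Customers need not follow the plan, since another branch of the recursion may open a site that they prefer. We now bound this effect.

View the final plan as a binary tree. Let $Z^*$ be the union of its separators. Let $X$ be the set of customers whose list meets the separator at some split of a sub-problem containing them. Sub-problems of equal depth have disjoint sets of customers, and all chosen indices are admissible. Hence
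$$d(X)\le \frac{4tD}{w}\le\frac{\varepsilon^2D}{4}.\tag{1}$$

**Proposition 6.** *Let $i\in I$ and $j=\Lambda_F(i)$. If $j\in Z^*$, then $i\in X$. If $j\notin Z^*$, then $j=\pi(i)$.*

*Proof.* Consider the path of sub-problems containing $i$. Lists only shrink, so $\pi(i)$ lies in the list of $i$ all along this path. As $\pi(i)\in F$, customer $i$ ranks $j$ at least as high as $\pi(i)$. Hence $j$ lies in the list of $i$ as long as $j$ is undecided or opened.

Site $j$ is undecided at the root. Consider a split on the path at which it is still undecided. If $j$ lies in the separator, then $j\in Z^*$ and $i\in X$, and we are done. Otherwise $j$ is passed to exactly one child. This is the child containing $i$, because $j$ lies in the list of $i$.

If the first case never occurs, then $j$ is undecided only on this path. Consequently $j\notin Z^*$, and $j$ is opened on this path, since $j\in F$. So $j$ lies in the final list of $i$, and $\pi(i)=j$. □

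*Proof of Theorem 1.* The value of the plan includes at least $f_j$ for each $j\in F$. Consistency gives $c_{i\Lambda_F(i)}\le c_{i\pi(i)}$. Thus $c(F)$ is at most the value of the plan, and Proposition 5 proves the first statement.

A facility $j\in F\setminus Z^*$ is opened in exactly one sub-problem. It is not exempt there, and this sub-problem contains all customers planned for $j$. Its planned load $p_j$ therefore lies in $[\ell_j,Q_j]$. By Proposition 6, each actual customer of $j$ is a planned one. So $j$ is not overloaded.

Again by Proposition 6, the facilities in $F\cap Z^*$ serve only customers of $X$. Their total load is at most $d(X)\le\varepsilon D$ by (1). Moreover, a site is undecided on only one path of the tree until it first enters a separator. Each $j\in F\cap Z^*$ is therefore opened below that split, where it is exempt and costs $Mf_j$. Hence
$$f(F\cap Z^*)\le\frac{(1+\varepsilon)\mathrm{OPT}}{M}\le\varepsilon\,\mathrm{OPT}.$$
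This proves the second statement.

Suppose that $j\in F\setminus Z^*$ has load less than $(1-\varepsilon)\ell_j\le(1-\varepsilon)p_j$. It has then lost planned customers of demand more than $\varepsilon p_j$, and all of them lie in $X$ by Proposition 6. Such facilities have total load at most $d(X)/\varepsilon$. Adding the load of $F\cap Z^*$ gives at most $2d(X)/\varepsilon\le\varepsilon D$. This proves the third statement.

Each call of the algorithm makes $n^{O(\kappa)}$ recursive calls, and the depth is at most $t$. As $|A|\le\kappa t$, each table has at most $(D+1)^{\kappa t}$ entries. Finally, $r=O(\varepsilon^{-2}\log^2 n)$ gives $\kappa t=O(h^6\varepsilon^{-6}\log^8 n)$. □

For unit demands, the running time is quasi-polynomial in $n$. For large demands, we can remove the dependence on $D$ by allowing a small tolerance.

**Corollary 1.** *Under the assumptions of Theorem 1 and without lower bounds, a set $F$ with $c(F)\le(1+\varepsilon)\mathrm{OPT}$ can be computed in $(n/\varepsilon)^{O(h^6\varepsilon^{-6}\log^8n)}$ steps such that the facilities $j$ with load above $(1+\varepsilon)Q_j$ have total load at most $\varepsilon D$ and total opening cost at most $\varepsilon\,\mathrm{OPT}$.*

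*Proof.* Put $N=\lceil n/\varepsilon\rceil$ and $a_{ij}=\min\{\lfloor Nd_i/Q_j\rfloor,N+1\}$. For $Q_j=0$, put $a_{ij}=N+1$ if $d_i>0$ and $a_{ij}=0$ otherwise. In solutions, plans and load vectors, let $i$ contribute $a_{ij}$ to the load of $j$, and use capacity $N$. Keep the true demands in the definition of admissibility.

Feasible sets remain solutions of the root, and the proofs of the first two statements of Theorem 1 apply unchanged. A rounded load of at most $N$ implies a true load of at most $(N+n)Q_j/N\le(1+\varepsilon)Q_j$. The entries of load vectors are now at most $n(N+1)$. □

With lower bounds, some violation in Theorem 1 is unavoidable unless NP has quasi-polynomial algorithms. Exact cover by 3-sets is NP-complete for planar incidence graphs (Dyer and Frieze, 1986), and we may assume that the graph is connected. Let the elements be customers with unit demand, and let the sets be sites with $f_j=0$ and $\ell_j=Q_j=3$. Rank sites by distance in the incidence graph, with a common order for ties. Put $c_{ij}=0$ for incident pairs and $c_{ij}=1$ otherwise. The feasible sets of cost zero are exactly the exact covers.

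## 6 SSCFLPCP with expandable capacities

In many applications, an overloaded facility can be enlarged at a price. We model this by non-decreasing functions $g_j:\{0,\dots,D\}\to\mathbb{Q}_{\ge0}$, where $g_j(x)$ is the cost of operating site $j$ with load $x$. These functions replace the opening costs, capacities and lower bounds. Customers still visit their favourite open facility, and we minimise operating cost plus assignment cost.

For $\beta\ge1$, the functions are *$\beta$-bounded* if there is a common $\lambda\ge0$ with
$$\lambda x\le g_j(x)\le\beta\,\bigl(g_j(0)+\lambda x\bigr)\qquad\text{for all $j$ and $x$.}$$
For example, suppose that site $j$ offers modules of capacity $Q_j>0$ at price $f_j>0$, so that $g_j(x)=f_j\max\{1,\lceil x/Q_j\rceil\}$. Then we can take $\lambda$ to be the smallest unit price $f_j/Q_j$, and $\beta$ to be the ratio of the largest to the smallest. The module sizes themselves are unrestricted.

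**Theorem 2.** *Consider an instance with strict, $K_h$-minor-free preferences, consistent assignment costs and $\beta$-bounded operating costs. For $0<\varepsilon<1$, a solution of cost at most $1+\varepsilon$ times the optimum can be computed in $2^{\mathrm{poly}(h,\beta,1/\varepsilon,\log(n+D))}$ steps.*

*Proof.* Let $\mathrm{OPT}_g$ be the optimum. Replace each site $j$ by copies $(j,0),\dots,(j,D)$. Copy $(j,x)$ has capacity $x$, lower bound zero, opening cost $g_j(x)$ and the assignment costs of $j$. In every ranking, the copies take the place of $j$ in this order.

The new preferences are $K_h$-minor-free. Indeed, given a set of copies, take a support without a $K_h$ minor of the sites that occur. Represent each site by its first copy in the set, and attach its other copies to that one as leaves.

The new instance has a feasible set of cost $\mathrm{OPT}_g$: at each site of an optimal solution, open the copy that matches its load. Apply Theorem 1 with $\eta=\varepsilon/(3\beta)$, and open each site of which some copy is opened. Its load equals the load of its first opened copy.

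If that copy is not overloaded, its opening cost covers the operating cost. If it is overloaded with load $x$, the operating cost is at most $\beta(g_j(0)+\lambda x)$, and $g_j(0)$ is at most the opening cost of the copy. Also, $\lambda D\le\mathrm{OPT}_g$. By Theorem 1, the total cost is at most
$$(1+\eta)\mathrm{OPT}_g+\beta\,(\eta\,\mathrm{OPT}_g+\lambda\eta D)\le(1+\varepsilon)\mathrm{OPT}_g.\qquad\square$$

## 7 SSCFLPCA in three dimensions

Theorem 1 covers every minor-closed class of networks except the class of all graphs, where even the uncapacitated problem is APX-hard. Among Euclidean spaces, it covers dimensions one and two. We show that it does not extend to dimension three, although the uncapacitated problem has an approximation scheme there.

**Theorem 3.** *Consider feasible SSCFLPCA instances in Euclidean $\mathbb{R}^3$ with unit demands and no lower bounds. Ties are broken by a common order, and assignment costs are distances rounded up to integers. There is an $\varepsilon>0$ for which it is NP-hard to compute a set $F$ with $c(F)\le(1+\varepsilon)\mathrm{OPT}$ whose overloaded facilities have total load at most $\varepsilon D$.*

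*Proof.* We reduce from minimum vertex cover in cubic graphs, which is NP-hard to approximate within some constant greater than one (Alimonti and Kann, 2000). Let $G$ be cubic with node set $V=\{1,\dots,|V|\}$ and minimum vertex cover size $\tau$. Then $\tau\ge|V|/2$. Fix $0<\varepsilon<1$ and put $\mu(x)=(x,x^2,x^3)$.

For each $v\in V$, place a *node site* at $\mu(3v)$ with capacity 3 and opening cost $\Omega$, chosen below. Place its two *guards* at $\mu(3v-1)$ and $\mu(3v+1)$. Each guard is a site with capacity 4 and opening cost zero, and four customers are located on it.

For each edge $\{u,v\}$, let $a=3u$ and $b=3v$. We place one customer at a point $z$. Its squared distance to $\mu(x)$ is
$$\varphi(x)=x^6+x^4-2z_3x^3+(1-2z_2)x^2-2z_1x+\|z\|^2 .$$
The polynomial
$$\psi(x)=(x-a)^2(x-b)^2\bigl(x^2+2(a+b)x+1+3(a+b)^2-2ab\bigr)$$
also has coefficients $1,0,1$ at $x^6,x^5,x^4$. We can therefore choose a rational point $z$ of polynomial size such that $\varphi-\psi$ is constant. The last factor of $\psi$ is positive for $x>0$. Hence the node sites of $u$ and $v$ are strictly closer to $z$ than all other sites.

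By Descartes' rule of signs, $\varphi'$ has at most three positive roots. These are $a$, $b$ and a local maximum between them. So $\varphi$ has no other local minimum on the positive axis. For every node other than $u$ and $v$, it follows that one of its guards is strictly closer to $z$ than its node site.

Choose $\Omega$ so that every assignment costs at most $\varepsilon\Omega$ in total. Opening all guards and the node sites of a minimum vertex cover is feasible. Thus $\mathrm{OPT}\le(1+\varepsilon)\Omega\tau$.

Now let $F$ be as in the theorem, and let $V_F$ be the set of nodes whose node sites are open. Then $|V_F|\le(1+\varepsilon)^2\tau\le(1+3\varepsilon)\tau$. Call a customer *bad* if their facility is overloaded. The four customers of a closed guard are bad, since they go together to a node site or to another guard.

Consider an edge not covered by $V_F$. If its customer visits a guard or an overloaded node site, that customer is bad. Otherwise, the customer visits a node site that serves at most three customers and has a closed guard. We charge these at most three customers to the four bad customers of that guard. The number of uncovered edges is therefore at most the number of bad customers, which is at most $\varepsilon D$.

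Since $D=\tfrac32|V|+8|V|\le19\tau$, adding one end of each uncovered edge to $V_F$ gives a vertex cover of size at most $(1+22\varepsilon)\tau$. For sufficiently small $\varepsilon$, finding such a cover is NP-hard. □

## 8 Conclusion

We have studied capacitated facility location with strict customer preferences and consistent assignment costs. Our main findings are that

- minor-free preferences, which include closest assignments on planar networks and in the plane, allow cost $(1+\varepsilon)\mathrm{OPT}$ in time quasi-polynomial in the instance size and the total demand, with overloads confined to facilities that serve an $\varepsilon$-fraction of the demand;
- lower bounds can be met approximately at the same time;
- with $\beta$-bounded operating costs in place of hard bounds, no violation is needed;
- in $\mathbb{R}^3$, the first guarantee is NP-hard to achieve for some fixed $\varepsilon$.

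Three questions remain. First, can the overloaded facilities be avoided on planar networks in quasi-polynomial time when there are no lower bounds? Closing them one after another, as in the feasibility test of Büsing et al. (2024), may start a cascade, and we have no bound on its cost. Second, can the running time in Theorem 1 be made polynomial for fixed $\varepsilon$ and $h$? Third, does the result extend to unit demands when the planner may resolve each customer's ties freely? Our proof uses strictness when it closes all sites ahead of a customer's facility.

## References

A. Adamaszek, S. Har-Peled, and A. Wiese. Approximation schemes for independent set and sparse subsets of polygons. *Journal of the ACM*, 66(4), 2019.

P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

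B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

C. Büsing, T. Gersing, and S. Wrede. Analysing the complexity of facility location problems with capacities, revenues, and closest assignments. *Proceedings of INOC*, pages 81–86, 2022.

C. Büsing, T. Gersing, and S. Wrede. Insights into the computational complexity of the single-source capacitated facility location problem with customer preferences. Preprint, Optimization Online, 2024.

H. Calvete, C. Galé, J. Iranzo, J. Camacho-Vallejo, and M. Casas-Ramírez. A matheuristic for solving the bilevel approach of the facility location problem with cardinality constraints and preferences. *Computers & Operations Research*, 124:105066, 2020.

L. Cánovas, S. García, M. Labbé, and A. Marín. A strengthened formulation for the simple plant location problem with order. *Operations Research Letters*, 35(2):141–150, 2007.

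V. Cohen-Addad, A. de Mesmay, E. Rotenberg, and A. Roytman. The bane of low-dimensionality clustering. *Proceedings of SODA*, 2018.

V. Cohen-Addad, Ma. Pilipczuk, and Mi. Pilipczuk. A polynomial-time approximation scheme for facility location on planar graphs. *Proceedings of FOCS*, 2019. arXiv:1904.10680.

V. Cohen-Addad, H. Le, Ma. Pilipczuk, and Mi. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. *Proceedings of FOCS*, 2023.

M. E. Dyer and A. M. Frieze. Planar 3DM is NP-complete. *Journal of Algorithms*, 7(2):174–184, 1986.

I. Espejo, A. Marín, and A. M. Rodríguez-Chía. Closest assignment constraints in discrete location problems. *European Journal of Operational Research*, 219(1):49–58, 2012.

S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31(1):228–248, 1999.

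P. Hanjoul and D. Peeters. A facility location problem with clients' preference orderings. *Regional Science and Urban Economics*, 17(3):451–473, 1987.

S. G. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean k-median problem. *SIAM Journal on Computing*, 37(3):757–782, 2007.

T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: Separator theorem, subexponential algorithms, and improved hardness of recognition. *Proceedings of SODA*, 2024. arXiv:2308.04795.

N. H. Mustafa, R. Raman, and S. Ray. Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces. *SIAM Journal on Computing*, 44(6):1650–1669, 2015.

Mi. Pilipczuk, E. J. van Leeuwen, and A. Wiese. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. *Algorithmica*, 82, 2020. arXiv:1807.07626.

Ma. Pilipczuk, Mi. Pilipczuk, and P. Rzążewski. Quasi-polynomial-time algorithm for independent set in $P_t$-free graphs via shrinking the space of induced paths. *Proceedings of SOSA*, 2021.

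R. Raman and S. Ray. Constructing planar support for non-piercing regions. *Discrete & Computational Geometry*, 64, 2020.

P. Rojeski and C. ReVelle. Central facilities location under an investment constraint. *Geographical Analysis*, 2(4):343–360, 1970.
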